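\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{algorithm}{Algorithm}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\mcB}{\mathcal B}
\newcommand{\mcD}{\mathcal D}
\newcommand{\mcV}{\mathcal V}
\newcommand{\mcO}{\mathcal O}
\newcommand{\Sptn}{\operatorname{Sp}(2n,\R)}
\newcommand{\Sptp}{\operatorname{Sp}(2p,\R)}
\newcommand{\sptp}{\mathfrak{sp}(2p,\R)}
\newcommand{\SpStnp}{\operatorname{SpSt}(2n,2p)}
\newcommand{\RK}{R^{\mathrm K}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{The optimal radius of well-conditioned equivariant retractions on the symplectic Stiefel manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
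A retraction provides useful local coordinates on a region where both the retraction and its inverse are well-conditioned. On the symplectic Stiefel manifold $\SpStnp$, the recent polar-light retraction is guaranteed to exist for base points $U$ and tangent vectors $D$ with $\|U\|_2\|D\|_2<1$. This work determines how far the radius $1$ can be enlarged, uniformly in the dimensions, by retractions that commute with symplectic changes of basis on both sides, as the polar-light and Cayley retractions do. The answer is $4$.

We construct a rational retraction of this kind with closed-form inverse. For every radius $r<4$, its condition number is bounded in terms of $r$ and $\|U\|_2$ alone. For $r>4$ and $p\ge2$, every such retraction has condition number at least $(r/4)^{(p-4)/3}/(20p)$ on the ball of radius $r$ at the standard base point. As $p\to\infty$, this is sharp up to a constant factor in the exponent. The number $4$ comes from Koebe's quarter theorem.
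\end{abstract}

\section{Introduction}
To interpolate or average data on a manifold $\mathcal M$, one moves the data to a tangent space, computes there, and moves the result back. A retraction \cite{AMS} serves this purpose. It is a smooth family of maps $R_x$, each from a neighborhood of $0\in T_x\mathcal M$ to $\mathcal M$, with $R_x(0)=x$ and $d(R_x)_0=\mathrm{id}$. How widely the data may be spread depends on the size of the region where $R_x$ is a well-conditioned parameterization.

We study this size on the symplectic Stiefel manifold $\SpStnp$. The known retractions include the Cayley retraction and the quasi-geodesics \cite{GSAS,BZ}, the pseudo-Riemann exponential \cite{BZ}, and the SR retraction \cite{GSS}. The work closest to ours is that of Zimmermann \cite{Z}, who transferred the polar-light retraction of \cite{JZ} to $\SpStnp$. He showed that it has a closed-form local inverse and that it is well-defined if
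\begin{equation}\label{eq:one}
\|U\|_2\|D\|_2<1,
\end{equation}
see \cite[Lemmas 1, 2]{Z}. Since then, Peng and Gao \cite{PG} have given explicit domains and inverses for the Cayley and polar retractions on general quadratic matrix manifolds. Jensen and Zimmermann \cite{JZ2} have analyzed conditioning on the compact Stiefel manifold. These works treat specific retractions.

We ask for the best constant in \eqref{eq:one} over all retractions that are \emph{equivariant}, i.e., independent of the choice of symplectic bases in $\R^{2n}$ and $\R^{2p}$. The results are as follows.
\begin{enumerate}
\item A new equivariant retraction with closed-form inverse is a diffeomorphism on $\|U\|_2\|D\|_2<4$. On smaller balls, its conditioning is bounded independently of $n$ and $p$ (Theorem~\ref{thm:upper}). For $n>p$, the polar-light and Cayley retractions break down no later than at radius $1$ and $\sqrt3$, respectively, and the pseudo-Riemann exponential loses injectivity no later than at $\pi$ (Section~\ref{sec:comp}).
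\item On a ball of radius $r>4$ at the standard base point, every equivariant retraction has a condition number that grows exponentially in $p$ (Theorem~\ref{thm:lower}). Nothing is assumed about how the retraction is computed, and it may be chosen separately for each $n$, $p$ and $r$.
\item For fixed $r>4$, the least possible condition number on that ball is $(r/4)^{\Theta(p)}$ (Corollary~\ref{cor}).
\end{enumerate}
The order of the polar-light retraction is left open in \cite{Z}. Ours agrees with the pseudo-Riemann exponential to second order, and we show that third order would lower the threshold to at most $2\sqrt3$.

Several ingredients are borrowed. Squared Cayley transforms are known as parameterizations of rotations \cite{TJS}. Our ansatz modifies a block reflector \cite{SP} and splits the tangent vector as in \cite{JZ,Z}. The lower bound uses the standard pseudo-eigenvectors of triangular Toeplitz matrices \cite{RT}. It may be viewed as a quantitative, fixed-dimension relative of the fact that locally bounded matrix maps respecting similarities and direct sums are analytic \cite{KVV}.

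\section{Background: Equivariance, conditioning and univalent functions}
We use the notation of \cite{Z}. Let
\[
J_n=\begin{bmatrix}0&I_n\\-I_n&0\end{bmatrix},\quad
E=\begin{bmatrix}I_{n,p}&0\\0&I_{n,p}\end{bmatrix},
\]
where $I_{n,p}$ consists of the first $p\le n$ columns of $I_n$. The symplectic inverse of $X\in\R^{2n\times2p}$ is $X^+=J_p^TX^TJ_n$. We write $\|\cdot\|$ for the spectral norm, $\rho$ for the spectral radius, and $[X,Y]=XY-YX$. It holds that $(XY)^+=Y^+X^+$, $X^{++}=X$ and $\|X^+\|=\|X\|$. The manifold and its tangent spaces are
\begin{align*}
\SpStnp&=\{U\in\R^{2n\times2p}\mid U^+U=I\},\\
T_U\SpStnp&=\{D\in\R^{2n\times 2p}\mid U^+D\in\sptp\},
\end{align*}
where $\sptp=\{A\mid A^+=-A\}$ is the set of Hamiltonian matrices. For $n=p$, the manifold is the symplectic group $\Sptp$. The \emph{standard base point} is $E$. Note that $\|U\|\ge1=\|E\|$.

A retraction $R$ is \emph{equivariant} if
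\begin{equation}\label{eq:equiv}
R_{MUT}(MDT)=M\,R_U(D)\,T
\end{equation}
for all $M\in\Sptn$, $T\in\Sptp$ and all $(U,D)$ in its domain. Under this substitution, $U^+D$ and $D^+D$ undergo a similarity transformation with $T$. It follows from their formulas that the polar-light, Cayley and quasi-geodesic retractions and the pseudo-Riemann exponential are equivariant.

In line with \eqref{eq:one}, the ball of radius $r$ is
\[
\mcB_U(r)=\{D\in T_U\SpStnp\mid \|U\|\|D\|<r\}.
\]
For a set $\mcB$ of tangent vectors at $U$, let $L$ and $\ell$ be the least constants such that, for all $D_1,D_2\in\mcB$,
\begin{align*}
\|R_U(D_1)-R_U(D_2)\|&\le L\,\|D_1-D_2\|,\\
\|D_1-D_2\|&\le\ell\,\|R_U(D_1)-R_U(D_2)\|.
\end{align*}
The \emph{condition number} is $\kappa(R,\mcB)=L\ell$. It is $\infty$ if $R_U$ is undefined somewhere on $\mcB$ or if no such constants exist. If $\mcB$ is a ball around $0$ in a nonzero subspace, then $L,\ell\ge1$, because $d(R_U)_0=\mathrm{id}$.

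A real matrix without eigenvalues in $(-\infty,0]$ has exactly one square root with spectrum in the open right half-plane \cite[Thm.~1.29]{H}. This principal root is real, depends smoothly on the matrix, and commutes with $X\mapsto X^+$ and $X\mapsto X^{-1}$.

Finally, we need two classical facts \cite[Ch.~2]{Du}. If $g(z)=z+a_2z^2+a_3z^3+\cdots$ is holomorphic and injective on $|z|<1$, then
\begin{gather}
\text{the image of $g$ contains the disk } |w|<\tfrac14,\label{eq:koebe}\\
|a_3-a_2^2|\le1.\label{eq:area}
\end{gather}
The first is Koebe's quarter theorem, and the second follows from the area theorem. Below, $c$ and exponents $\mcO(1)$ denote absolute constants.

\section{A retraction with closed-form inverse and radius four}
\subsection{The forward Koebe retraction}
Split a tangent vector at $U$ as $D=4(UA+H)$, where
\begin{equation}\label{eq:split}
A=\tfrac14U^+D,\quad H=\tfrac14(I-UU^+)D,\quad W=H^+H.
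\end{equation}
Then $A^+=-A$, $U^+H=0$ and $W^+=W$. We work on the open set
\[
\mcD_U=\{D\mid\rho(A)<1,\ \rho(W)<1\}.
\]
For comparison, the spectral condition in \cite[Lemma~2]{Z} is $\rho(W)<1/16$.

\paragraph*{Ansatz}
The extremal function in \eqref{eq:koebe} is $k(z)=z/(1-z)^2$, and $1+4k(z)=(1+z)^2/(1-z)^2$. This suggests taking a half step with a Cayley transform and then doubling it. The half steps for the two parts of $D$ are given by
\begin{align*}
K&=(I-A)^{-1}(I+A),\\
Q&=UC+H(I+C),\quad C=(I+W)^{-1}(I-W).
\end{align*}
We have $K^+K=I$, $C^+=C$ and $I+C=2(I+W)^{-1}$. Hence $U^+Q=Q^+U=C$ and
\[
Q^+Q=C^2+4W(I+W)^{-2}=I.
\]
To double the step, we apply to $U$ the matrix
\[
\Gamma=QK^2Q^+-(I-QQ^+).
\]
It satisfies $\Gamma^+\Gamma=QQ^++(I-QQ^+)=I$. Therefore
\begin{equation}\label{eq:RK}
\RK_U(D):=\Gamma U=Q(I+K^2)C-U
\end{equation}
lies on $\SpStnp$.

\begin{algorithm}[Evaluation of $\RK_U$]\label{alg:f}\leavevmode
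\begin{algorithmic}[1]
\REQUIRE $U\in\SpStnp$, $D\in\mcD_U$.
\STATE $A\leftarrow\frac14U^+D$, \ $H\leftarrow\frac14D-UA$, \ $W\leftarrow H^+H$.
\STATE $K\leftarrow(I-A)^{-1}(I+A)$, \ $C\leftarrow(I+W)^{-1}(I-W)$.
\STATE $Q\leftarrow UC+H(I+C)$.
\ENSURE $V\leftarrow Q(I+K^2)C-U$.
\end{algorithmic}
\end{algorithm}
The cost is $\mcO(np^2)$, and no matrix square root is needed.

\subsection{The reverse Koebe retraction}
For $V\in\SpStnp$, let $X=I+U^+V$. If $X$ is invertible, let $Y=(V+U)X^{-1}$. Since $(V+U)^+(V+U)=X+X^+$, we obtain
\begin{equation}\label{eq:Y}
U^+Y=I,\qquad Y^+Y=X^{-1}+(X^{-1})^+.
\end{equation}

\begin{algorithm}[Evaluation of $(\RK_U)^{-1}$]\label{alg:r}\leavevmode
\begin{algorithmic}[1]
\REQUIRE $U,V\in\SpStnp$.
\STATE $X\leftarrow I+U^+V$, \ $Y\leftarrow(V+U)X^{-1}$.
\STATE $G\leftarrow\sqrt{X^{-1}+(X^{-1})^+}$. \ (principal root)
\STATE $K\leftarrow\sqrt{GXG-I}$. \ (principal root)
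\STATE $A\leftarrow I-2(I+K)^{-1}$, \ $H\leftarrow(Y-U)(I+G)^{-1}$.
\ENSURE $D\leftarrow4(UA+H)$.
\end{algorithmic}
\end{algorithm}
Let $\mcV_U$ be the open set of those $V$ for which $X$ is invertible and both principal roots exist.

\subsection{The two algorithms are inverse to each other}
Let $D\in\mcD_U$ and $V=\RK_U(D)$. By \eqref{eq:RK},
\begin{equation}\label{eq:X}
X=C(I+K^2)C=2C(I+A^2)(I-A)^{-2}C.
\end{equation}
This matrix is invertible. Moreover, $Y=QC^{-1}$, so $Y^+Y=C^{-2}$. The map $z\mapsto(1+z)/(1-z)$ sends the unit disk onto the right half-plane. Thus the spectra of $C^{-1}$ and $K$ lie in that half-plane. By \eqref{eq:Y} and \eqref{eq:X}, step~2 returns $G=C^{-1}$ and step~3 returns $K$. Since $I+K=2(I-A)^{-1}$ and $Y-U=H(I+G)$, step~4 returns $A$ and $H$.

Conversely, run Algorithm~\ref{alg:r} on any $V\in\mcV_U$. Then $G^+=G$ and $X^+G^2X=X+X^+$. This gives
\[
(GXG-I)^+(GXG-I)=I.
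\]
Hence $K^+=K^{-1}$, and $A=(K-I)(K+I)^{-1}$ is Hamiltonian with $\rho(A)<1$. By \eqref{eq:Y}, we have $U^+H=0$ and $(Y-U)^+(Y-U)=G^2-I$. So $W=(G-I)(G+I)^{-1}$ has $\rho(W)<1$, and $D\in\mcD_U$. On this input, Algorithm~\ref{alg:f} produces the same $K$, then $C=G^{-1}$ and $Q=YC$, and finally $YX-U=V$. Both algorithms define smooth maps, so we have shown
\begin{lemma}\label{lem:inv}
The map $\RK_U:\mcD_U\to\mcV_U$ is a diffeomorphism, and Algorithm~\ref{alg:r} computes its inverse.
\end{lemma}

\subsection{Retraction property and conditioning}
Formula \eqref{eq:RK} is rational in $(U,D)$. The substitution in \eqref{eq:equiv} conjugates $A,W,K,C$ by $T$ and replaces $Q$ by $MQT$, so $\RK$ is equivariant. Up to terms of order $\|D\|^3$, we have $K^2=I+4A+8A^2$, $C=I-2W$ and $Q=U+2H-2UW$. Therefore
\[
\RK_U(D)=U+D+8(UA^2+HA-UW)+\mcO(\|D\|^3).
\]
In particular, $\RK$ is a retraction. By \cite[Prop.~3.7]{BZ}, the pseudo-Riemann exponential is $\exp_m(\Omega)U$, where $\exp_m$ is the matrix exponential and
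\begin{equation}\label{eq:Omega}
\Omega=4(UAU^++HU^+-UH^+).
\end{equation}
Here $\Omega U=D$ and $\frac12\Omega^2U=8(UA^2+HA-UW)$, so the two maps agree to second order.

The next lemma controls the conditioning. We will use it both below and above radius four.
\begin{lemma}\label{lem:lip}
Let $\gamma\ge\max\{2,\|U\|\}$. Let $\mcB$ be a set of tangent vectors at $U$ on which
\[
\|D\|\le\gamma,\quad\sum_{k\ge0}\|A^k\|\le\gamma,\quad\sum_{k\ge0}\|W^k\|\le\gamma.
\]
Then $\mcB\subset\mcD_U$ and $\kappa(\RK,\mcB)\le\gamma^{\mcO(1)}$.
\end{lemma}
\begin{proof}
Convergence of the series gives $\mcB\subset\mcD_U$. By the Neumann series, $(I\pm A)^{-1}$, $(I+A^2)^{-1}$ and $(I\pm W)^{-1}$ have norm at most $\gamma$. Run Algorithm~\ref{alg:f} on $D\in\mcB$ and Algorithm~\ref{alg:r} on $\RK_U(D)$. By the previous subsection, every intermediate matrix, including each computed inverse, is a fixed polynomial in these five matrices and $U,U^+,D,D^+$. Its norm is therefore at most $\gamma^{\mcO(1)}$.

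Each algorithm consists of a fixed number of matrix operations. It suffices to show that each operation amplifies the difference between two such runs by at most $\gamma^{\mcO(1)}$. For sums, products and $X\mapsto X^+$, this is clear. For inverses, it follows from $X_1^{-1}-X_2^{-1}=X_1^{-1}(X_2-X_1)X_2^{-1}$.

For the root in step~3, let $\Delta=K_1-K_2$. Then $K_1^2-K_2^2=K_1\Delta+\Delta K_2$, and hence
\[
\Xi:=\tfrac12(I-A_1)(K_1^2-K_2^2)(I-A_2)=\Delta-A_1\Delta A_2.
\]
Thus $\Delta=\sum_{k\ge0}A_1^k\,\Xi A_2^k$, which yields $\|\Delta\|\le\gamma^4\|K_1^2-K_2^2\|$. The root $G=(I-W)^{-1}(I+W)$ in step~2 is treated in the same way, with $W$ in place of $A$.
\end{proof}

\begin{theorem}\label{thm:upper}
The maps \eqref{eq:RK} form an equivariant retraction with closed-form inverse that agrees with the pseudo-Riemann exponential to second order. Each $\RK_U$ maps $\mcB_U(4)$ diffeomorphically onto an open set. For $0<r<4$ and all $n\ge p\ge 1$,
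\[
\kappa(\RK,\mcB_U(r))\le\left(\frac{16\|U\|}{4-r}\right)^{c}.
\]
\end{theorem}
\begin{proof}
As in \cite{Z}, the projector norm identity \cite{Sz} gives $\|I-UU^+\|\le\|U\|^2$. Since $16W=D^+(I-UU^+)D$, we have $\|A\|<r/4$ and $\|W\|<(r/4)^2$ on $\mcB_U(r)$, for any $r>0$. Thus $\mcB_U(4)\subset\mcD_U$, and Lemma~\ref{lem:inv} applies. For $r<4$, use Lemma~\ref{lem:lip} with $\gamma=16\|U\|/(4-r)$.
\end{proof}

\section{The radius four is optimal}
Let $N\in\R^{p\times p}$ be the nilpotent Jordan block with ones on the superdiagonal. Let $\Pi$ be the permutation matrix that reverses the coordinates, so that $\Pi N\Pi=N^T$. At a tangent vector built from $N$, equivariance forces any retraction to be given by a scalar polynomial $f$. Good conditioning then forces $f$ to be injective and zero-free on a large disk, and \eqref{eq:koebe} limits the size of that disk. We begin with the second step.

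\subsection{Polynomials of a Jordan block}
\begin{lemma}\label{lem:jordan}
Let $p\ge2$ and $0<q<1$. Let $f$ be a complex polynomial of degree less than $p$. Assume that there is no $q'>q$ such that $f$ is both injective and zero-free on $|z|<q'$. Assume also that $F=f(N)$ is invertible, that $\|F\|,\|F^{-1}\|\le\mu$, and that
\[
\|[Z,N]\|\le\lambda\|[Z,F]\|\quad\text{for all }Z\in\C^{p\times p}.
\]
Then $\max\{\mu^2,1+\lambda\mu\}\ge1/\delta$, where $\delta=2p^3q^{p-1}$.
\end{lemma}
\begin{proof}
For a scalar or vector polynomial $g$, let $g[z,w]=(g(z)-g(w))/(z-w)$, with $g[z,z]=g'(z)$. Let
\[
x(z)=(1,z,\dots,z^{p-1})^T.
\]
For $g(z)=\sum_{k<p}g_kz^k$, consider the residual
\[
u_g(z)=g(z)x(z)-g(N)x(z).
\]
Its entry of index $j\in\{0,\dots,p-1\}$ is $\sum_{k\ge p-j}g_kz^{j+k}$. So $u_g$ contains only the powers $z^p,\dots,z^{2p-2}$. Each coefficient vector has norm at most $(\sum_k|g_k|^2)^{1/2}$. This is the norm of the first row of $g(N)$, and so it is at most $\|g(N)\|$. For $|z|,|w|\le q$, it follows that
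\begin{equation}\label{eq:res}
\begin{aligned}
\|u_g(z)\|&\le pq^p\|g(N)\|,\\
\|u_g[z,w]\|&\le\tfrac32p^2q^{p-1}\|g(N)\|.
\end{aligned}
\end{equation}
Also, $\|x(z)\|\ge1$ and $\|x[z,w]\|\le p^2/2$.

Put $y=\Pi x(w)$ and $Z=x[z,w]\,y^T$. Taking divided differences and transposes in the definition of $u_g$ gives
\begin{align*}
g(N)x[z,w]&=g[z,w]x(z)+g(w)x[z,w]-u_g[z,w],\\
y^Tg(N)&=g(w)y^T-(\Pi u_g(w))^T.
\end{align*}
Hence $[g(N),Z]-g[z,w]x(z)y^T$ equals
\[
x[z,w](\Pi u_g(w))^T-u_g[z,w]y^T.
\]
By \eqref{eq:res} and $\|y\|\ge1$,
\begin{equation}\label{eq:comm}
\bigl\|[g(N),Z]-g[z,w]x(z)y^T\bigr\|\le\delta\|g(N)\|\|y\|.
\end{equation}

There exist $z,w$ with $|z|,|w|\le q$ such that $f(z)=0$ or $f[z,w]=0$. Otherwise, by compactness, neither expression would vanish for $|z|,|w|<q'$ with some $q'>q$, contrary to the assumption.

If $f(z)=0$, then $x(z)=-F^{-1}u_f(z)$, and \eqref{eq:res} gives $1\le\mu^2\delta$. If $f[z,w]=0$, apply \eqref{eq:comm} to $g(z)=z$ and to $g=f$. This gives
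\[
(1-\delta)\|y\|\le\|[Z,N]\|\le\lambda\|[Z,F]\|\le\lambda\mu\delta\|y\|,
\]
that is, $1\le(1+\lambda\mu)\delta$.
\end{proof}

\subsection{A lower bound for all equivariant retractions}
We consider the two parts of a tangent vector separately:
\begin{align*}
\mcB^\parallel(r)&=\{D\in\mcB_E(r)\mid D=EE^+D\},\\
\mcB^\perp(r)&=\{D\in\mcB_E(r)\mid E^+D=0\}.
\end{align*}
The second set contains the directions in which the square root of \cite{Z} is active. A lower bound on either set is also a lower bound on $\mcB_E(r)$.

\begin{theorem}\label{thm:lower}
Let $R$ be an equivariant retraction on $\SpStnp$, where $n\ge p\ge2$. For all $r>r_0$,
\begin{equation}\label{eq:lower}
\kappa(R,\mcB)\ge\frac1{20p}\left(\frac r{r_0}\right)^{(p-4)/3}
\end{equation}
in each of the following cases:
\begin{enumerate}
\item[(a)] $\mcB=\mcB^\parallel(r)$ and $r_0=4$;
\item[(b)] $\mcB=\mcB^\perp(r)$ and $r_0=4$, provided that $n\ge2p$;
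\item[(c)] $\mcB=\mcB^\parallel(r)$ and $r_0=2\sqrt3$, provided that $p\ge4$ and $R$ agrees with the pseudo-Riemann exponential to third order.
\end{enumerate}
\end{theorem}
\begin{proof}
We may assume that $\kappa=L\ell$ is finite. Fix $s\in(r_0,r)$ and put $\mu=3sL$. We first construct a polynomial $f$ of degree less than $p$ such that $F=f(N)$ satisfies
\begin{gather}
f(0)=1,\quad|f'(0)|=s,\quad\|F\|,\|F^{-1}\|\le\mu,\label{eq:f1}\\
s\|[Z,N]\|\le2\ell\bigl(\|[Z,F]\|+\|[Z,F^{-1}]\|\bigr)\label{eq:f2}
\end{gather}
for all $Z\in\C^{p\times p}$.

For invertible $S\in\R^{p\times p}$, write $\widehat S=\diag(S,S^{-T})\in\Sptp$. The matrices $S_t=\diag(t^{p-1},\dots,t,1)$ satisfy $S_tNS_t^{-1}=tN$ for $t>0$. Recall that a matrix commuting with $N$ is a polynomial in $N$ of degree less than $p$.

\emph{Construction in cases (a) and (c).}
For $T\in\Sptp$, the matrices $M=ETE^+\pm(I-EE^+)$ are symplectic, and $MET^{-1}=E$. Apply \eqref{eq:equiv} to the pair $(M,T^{-1})$. The choice $T=I$ with the minus sign shows that $R_E(EB)=E\Phi(B)$ for some $\Phi(B)\in\Sptp$. A general $T$ then gives
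\[
\Phi(TBT^{-1})=T\Phi(B)T^{-1}.
\]

Take $B=s\diag(N,-N^T)$, which is Hamiltonian and has norm $s$. It commutes with $\widehat{2I}$ and $\widehat{I+N}$, and therefore so does $\Phi(B)$. The first relation makes $\Phi(B)$ block diagonal, so $\Phi(B)=\diag(F,F^{-T})$. The second gives $F=f(N)$ with a real polynomial $f$.

Conjugation by $\widehat{S_t}$ shows that the upper left block of $\Phi(tB)$ is $f(tN)$ for $0<t\le1$. Since $\Phi(tB)=I+tB+o(t)$, we get $f(0)=1$ and $f'(0)=s$. Together with $\|\Phi(B)-I\|\le sL$, this proves \eqref{eq:f1}.

For real $Z$, conjugate $B$ by $\widehat{\exp_m(tZ)}$. For small $|t|$, the resulting curve of tangent vectors stays in $\mcB$. Its velocity at $t=0$ has norm $s\|[Z,N]\|$. The velocity of its image under $R_E$ has norm $\max\{\|[Z,F]\|,\|[Z,F^{-1}]\|\}$. The definition of $\ell$ gives \eqref{eq:f2} without the factor $2$. For complex $Z$, apply this to the real and imaginary parts and add. This gives \eqref{eq:f2}, because taking real or imaginary parts does not increase the norm.

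\emph{Construction in case (b).}
Let $E'$ consist of columns $p+1,\dots,2p$ and $n+p+1,\dots,n+2p$ of $I_{2n}$. Now use
\[
M=ETE^++E'TE'^+\pm(I-EE^+-E'E'^+).
\]
As before, for $B\in\R^{2p\times2p}$ with $\|B\|<r$, we obtain
\begin{gather*}
R_E(E'B)=E\Phi_1(B)+E'\Phi_2(B),\\
\Phi_j(TBT^{-1})=T\Phi_j(B)T^{-1}.
\end{gather*}
Take $B=s\diag(N,N^T)$. It commutes with the three symplectic matrices
\[
\widehat{2I},\qquad\widehat{I+N},\qquad\begin{bmatrix}I&\Pi\\0&I\end{bmatrix}.
\]
The first two make $\Phi_j(B)$ block diagonal with upper block $F_j=f_j(N)$, where $f_j$ is a real polynomial. The third makes the lower block equal to $\Pi F_j\Pi=F_j^T$. Thus $\Phi_j(B)^+=\Phi_j(B)$, and the constraint $R_E(E'B)\in\SpStnp$ becomes $F_1^2+F_2^2=I$.

Put $f=f_1+if_2$, so that $F^{\pm1}=F_1\pm iF_2$. Conjugation by $\widehat{S_t}$ again turns $B$ into $tB$. Since $\Phi_1(tB)=I+o(t)$ and $\Phi_2(tB)=tB+o(t)$, we get $f(0)=1$ and $f'(0)=is$. Moreover, $\|F_1-I\|,\|F_2\|\le sL$. This proves \eqref{eq:f1}.

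The same curves and the same splitting of $Z$ as above give
\[
s\|[Z,N]\|\le2\ell\bigl(\|[Z,F_1]\|+\|[Z,F_2]\|\bigr).
\]
Inserting $F_1=(F+F^{-1})/2$ and $F_2=(F-F^{-1})/(2i)$ yields \eqref{eq:f2}.

\emph{Conclusion.}
Let $q=r_0/s<1$. Suppose that $f$ is injective and zero-free on $|z|<q'$. Then
\[
g(z)=\frac{f(q'z)-1}{q'f'(0)}=z+a_2z^2+a_3z^3+\cdots
\]
is injective on the unit disk and omits a value of modulus $1/(q's)$. By \eqref{eq:koebe}, $q's\le4$.

In case (c), \eqref{eq:Omega} gives $f(tN)=\exp_m(tsN)+\mcO(t^4)$. Since $N^3\ne0$, this means $a_2=q's/2$ and $a_3=(q's)^2/6$. By \eqref{eq:area}, $(q's)^2\le12$. Thus $q'\le q$ in all three cases.

Next, $[Z,F^{-1}]=-F^{-1}[Z,F]F^{-1}$. So \eqref{eq:f2} gives the commutator hypothesis of Lemma~\ref{lem:jordan} with $\lambda=4\ell\mu^2/s$. Using $s>3$, $\mu>9$ and $\ell\ge1$, we conclude that
\[
\frac{q^{1-p}}{2p^3}\le\max\{\mu^2,1+\lambda\mu\}\le2\ell\mu^3\le54s^3\kappa^3.
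\]
Since $s\le4/q$, it follows that $\kappa^3\ge q^{4-p}/(6912p^3)$. As $6912<20^3$, letting $s\to r$ proves \eqref{eq:lower}.
\end{proof}

The proof uses $\ell$ only to compare velocities. Hence \eqref{eq:lower} remains true if $L$ and $\ell$ are replaced by the suprema of the norms of the differential and of its inverse. Measuring differences in the Frobenius norm, on the same set $\mcB$, changes $\kappa$ by a factor of at most $2p$.

\subsection{Exponential growth is attained}
In fixed dimensions, equivariant coordinates exist on balls of any size. We obtain them by the standard device of rescaling with an invariant polynomial, chosen here so that the cost can be estimated.

\begin{theorem}\label{thm:beyond}
For $r>4$ and $n\ge p\ge1$, there is an equivariant retraction $R$ that is defined and injective on each whole tangent space and satisfies
\[
\kappa(R,\mcB_E(r))\le\left(\frac{2pr}{r-4}\right)^{c}\left(\frac r4\right)^{cp}.
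\]
\end{theorem}
\begin{proof}
Put $m=2p$, $a=r/4$, $b=r/(r-4)$ and $\gamma=3mb^2a^{4m+1}$. Then $\gamma\ge r$, and it suffices to achieve $\kappa\le\gamma^{\mcO(1)}$.

\emph{Construction.}
For $B\in\R^{m\times m}$, write
\begin{align*}
\chi_B(z)&=\det(I-zB)=1+\textstyle\sum_{k=1}^m\chi_k(B)z^k,\\
\psi(B)&=4m\textstyle\sum_{k=1}^ma^{2k}\chi_k(B)^2.
\end{align*}
If $\psi(B)<1$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:chi}
|\chi_B(z)-1|<\tfrac12\quad\text{for }|z|\le a,
\end{equation}
and in particular $\rho(B)<1$.

With $A,W$ from \eqref{eq:split}, let $\Psi(D)=\psi(A)+\psi(W)$. This function is invariant under the substitution in \eqref{eq:equiv}. It is a sum of nonnegative homogeneous polynomials in $D$ of degree at least two. Hence the equation
\[
t+\Psi(tD)=1
\]
has a unique root $t=t(U,D)\in(0,1]$. The root is invariant, equals $1$ at $D=0$, and is smooth by the implicit function theorem. The vector $h(D)=tD$ satisfies $\Psi(h(D))<1$, so it lies in $\mcD_U$. The map $h$ is injective, because $D=h(D)/(1-\Psi(h(D)))$. Thus $R_U=\RK_U\circ h$ is a globally defined, injective, equivariant retraction.

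\emph{Estimates for $\psi$.}
Let $\|B\|\le a^2$ and $\psi(B)<1$. The adjugate $\chi_B(z)(I-zB)^{-1}$ is a matrix polynomial of degree less than $m$. On $|z|=a^{-3}$, its norm is at most $\frac32b$, by \eqref{eq:chi} and the Neumann series. Divide it by $z^m$ and apply the maximum principle outside this circle. This bounds the adjugate by $\frac32ba^{4m}$ on $|z|=a$. By \eqref{eq:chi} and Cauchy's estimate,
\begin{equation}\label{eq:resolv}
\max_{|z|=a}\|(I-zB)^{-1}\|\le3ba^{4m},\quad\sum_{k\ge0}\|B^k\|\le\gamma.
\end{equation}

Let $B'$ be a second such matrix, let $\tau=\gamma\|B-B'\|$, and let $|z|=a$. Then
\[
\chi_{B'}(z)=\chi_B(z)\det\bigl(I-z(I-zB)^{-1}(B'-B)\bigr).
\]
By \eqref{eq:resolv}, the determinant differs from $1$ by at most $(1+\tau/m)^m-1$, which is at most $2\tau$ if $\tau\le1$. In that case, $|\chi_{B'}(z)-\chi_B(z)|\le3\tau$. For $\tau>1$, the same bound follows from \eqref{eq:chi}. By Parseval's identity, $\psi(B)$ is $4m$ times the mean of $|\chi_B-1|^2$ on $|z|=a$. Therefore $|\psi(B)-\psi(B')|\le12m\tau$.

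\emph{Conditioning.}
On $\mcB_E(r)$, the matrices $A$ and $W$ have norm at most $a^2$ and are $r$-Lipschitz functions of $D$. So $\Psi$ has a Lipschitz constant $\beta=\gamma^{\mcO(1)}$ on the open set
\[
\mathcal S=\{D\in\mcB_E(r)\mid\Psi(D)<1\},
\]
which contains $h(\mcB_E(r))$. By \eqref{eq:resolv} and Lemma~\ref{lem:lip}, $\kappa(\RK,\mathcal S)\le\gamma^{\mcO(1)}$.

It remains to treat $h$. Differentiating the equation for $t$ gives
\[
\bigl(1+d\Psi_{tD}[D]\bigr)\,dt=-t\,d\Psi_{tD},
\]
where $d\Psi_{tD}[D]\ge0$. Hence $\|dt\|\le\beta$, and $h$ is $(1+\beta r)$-Lipschitz on the convex set $\mcB_E(r)$.

In the other direction, $1-t=\Psi(tD)\le\beta tr$ gives $1/t\le1+\beta r$. For $h_j=h(D_j)=t_jD_j$, we have $|t_1-t_2|\le\beta\|h_1-h_2\|$ and
\[
t_1(D_1-D_2)=h_1-h_2+(t_2-t_1)D_2.
\]
Thus $\|D_1-D_2\|\le(1+\beta r)^2\|h_1-h_2\|$. Multiplying the three bounds completes the proof.
\end{proof}

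\begin{corollary}\label{cor}
Let $\kappa_*(n,p,r)$ be the infimum of $\kappa(R,\mcB_E(r))$ over all equivariant retractions on $\SpStnp$. For fixed $r$ and $p\to\infty$, uniformly in $n\ge p$,
\[
\kappa_*(n,p,r)=\begin{cases}\mcO(1),&r<4,\\ \mcO(p^{c}),&r=4,\\(r/4)^{\Theta(p)},&r>4.\end{cases}
\]
The constants in $\Theta(p)$ are absolute.
\end{corollary}
\begin{proof}
For $r\ne4$, combine Theorems~\ref{thm:upper}--\ref{thm:beyond}. For $r=4$, apply Theorem~\ref{thm:beyond} with radius $4+4/p$ and restrict to $\mcB_E(4)$.
\end{proof}

\section{Comparison with state-of-the-art retractions}\label{sec:comp}
We compare radii by exact examples at $U=E$, for $n>p$. Let $\Sigma=\diag(e_1e_1^T,-e_1e_1^T)\in\sptp$. Let $H_0\in\R^{2n\times2p}$ have the entry $1$ at position $(p+1,1)$, the entry $-1$ at $(n+p+1,p+1)$, and zeros elsewhere. Then $E^+H_0=0$ and $H_0^+H_0=-\Sigma^2$. The tangent vector $D=\alpha E\Sigma+\beta H_0$ has norm $\sqrt{\alpha^2+\beta^2}$.
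\begin{enumerate}
\item For $(\alpha,\beta)=(0,1)$, the matrix $(E+D)^+(E+D)=I-\Sigma^2$ is singular. So no right factor makes $E+D$ symplectic. The SR and polar retractions fail here, and so does the ansatz of \cite{Z} with any choice of its normalizing factor.
\item The Cayley retraction \cite[Prop.~5.2]{BZ} inverts $I-\frac\alpha2\Sigma-\frac{\beta^2}4\Sigma^2$. This matrix is singular for $(\alpha,\beta)=(1,\sqrt2)$.
\item The pseudo-Riemann exponential and the quasi-geodesic retraction send $EB$ to $E\exp_m(B)$. Both map the two vectors $\pm\pi EJ_p$ to $-E$.
\end{enumerate}
Table~\ref{tab} collects the resulting bounds.

\begin{table}[htbp]
\caption{Largest $r$ such that $R_U$ is defined and injective on $\mcB_U(r)$ for all $U$, where $n>p$}
\label{tab}
\begin{center}
\begin{tabular}{|l|c|}
\hline
\textbf{\textit{Retraction}}&\textbf{\textit{Radius}}\\\hline
polar-light \cite{Z}, polar \cite{PG}, SR \cite{GSS}&$\le1$\\\hline
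Cayley \cite{GSAS,BZ}&$\le\sqrt3$\\\hline
pseudo-Riemann exp.\ \cite{BZ}, quasi-geodesic \cite{GSAS}&$\le\pi$\\\hline
Koebe retraction \eqref{eq:RK}&$4$\\\hline
\end{tabular}
\end{center}
\end{table}

The lower bound is effective at practical sizes. The timing comparison in \cite{Z} uses $p=800$. For this $p$, Theorem~\ref{thm:lower} shows that every equivariant retraction has condition number above $10^{16}$ on $\mcB_E(4.8)$.

\section{Conclusions and future work}
The radius in \eqref{eq:one} can be raised from $1$ to $4$ while keeping equivariance, a closed-form inverse and matrix functions of size $2p\times2p$ only. On the larger ball, the retraction is also guaranteed to be invertible. Among equivariant retractions, $4$ is the largest fixed radius at the standard base point on which the condition number can be kept polynomial in $p$.

The lower bound is a worst-case statement, and it does not cover retractions that violate \eqref{eq:equiv}. The exact constant in the exponent for $r>4$ remains open, as does the sharpness of $2\sqrt3$ for third-order retractions. We have not tested the two algorithms in floating-point arithmetic.

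\begin{thebibliography}{99}
\bibitem{AMS} P.-A. Absil, R. Mahony, and R. Sepulchre, \emph{Optimization Algorithms on Matrix Manifolds}. Princeton University Press, 2008.
\bibitem{GSAS} B. Gao, N. T. Son, P.-A. Absil, and T. Stykel, ``Riemannian optimization on the symplectic Stiefel manifold,'' \emph{SIAM J. Optim.}, vol.~31, 2021, arXiv:2006.15226.
\bibitem{BZ} T. Bendokat and R. Zimmermann, ``The real symplectic Stiefel and Grassmann manifolds: metrics, geodesics and applications,'' arXiv:2108.12447, 2021.
\bibitem{GSS} B. Gao, N. T. Son, and T. Stykel, ``Optimization on the symplectic Stiefel manifold: SR decomposition-based retraction and applications,'' \emph{Linear Algebra Appl.}, vol.~682, 2024, arXiv:2211.09481.
\bibitem{Z} R. Zimmermann, ``A polar-factor retraction on the symplectic Stiefel manifold with closed-form inverse,'' arXiv:2605.06399, 2026.
\bibitem{JZ} R. Jensen and R. Zimmermann, ``A new polar factor retraction on the Stiefel manifold with closed-form inverse,'' arXiv:2602.19923, 2026.
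\bibitem{PG} Z. Peng and B. Gao, ``Generalized quadratic matrix manifolds: Riemannian geometry and computations,'' arXiv:2610.28159, 2026.
\bibitem{JZ2} R. Jensen and R. Zimmermann, ``Conditioning and interpolation error bounds for second-order Stiefel retractions with closed-form inverses,'' arXiv:2608.28073, 2026.
\bibitem{TJS} P. Tsiotras, J. L. Junkins, and H. Schaub, ``Higher-order Cayley transforms with applications to attitude representations,'' \emph{J. Guid. Control Dyn.}, vol.~20, 1997.
\bibitem{SP} R. Schreiber and B. Parlett, ``Block reflectors: theory and computation,'' \emph{SIAM J. Numer. Anal.}, vol.~25, 1988.
\bibitem{RT} L. Reichel and L. N. Trefethen, ``Eigenvalues and pseudo-eigenvalues of Toeplitz matrices,'' \emph{Linear Algebra Appl.}, vol.~162--164, 1992.
\bibitem{KVV} D. S. Kaliuzhnyi-Verbovetskyi and V. Vinnikov, \emph{Foundations of Free Noncommutative Function Theory}. AMS, 2014.
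\bibitem{H} N. J. Higham, \emph{Functions of Matrices: Theory and Computation}. SIAM, 2008.
\bibitem{Du} P. L. Duren, \emph{Univalent Functions}. Springer, 1983.
\bibitem{Sz} D. B. Szyld, ``The many proofs of an identity on the norm of oblique projections,'' \emph{Numer. Algorithms}, vol.~42, 2006.
\end{thebibliography}

\end{document}
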